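# Counting Edges and Triangles via Random Walk in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of edges of an online social network can be estimated from the common neighbors of sampled users, provided the crawler keeps their neighbor lists. We ask how much of this method survives when it cannot keep even one list. Suppose that each API call streams one list, and that a bound $\tau\le n^2$ on the relaxation time is given. We estimate the number of edges of any connected graph with $n$ vertices and average degree $\bar d$ within $1\pm\epsilon$, using polylogarithmic memory, no random oracle, and $\tilde O\big(\epsilon^{-3}\tau\sqrt{n/(\bar d+\sqrt\tau)}\big)$ calls. For fixed $\epsilon$ and $\tau=O(\bar d)$, this is worst-case optimal up to logarithmic factors, even against unlimited memory. On random graphs, however, memory matters. For $G(n,d/n)$ with $\log^2n\le d\le\sqrt n$, common neighbors reduce the usual $\sqrt n$ calls to $\tilde O(\sqrt n/d)$, while a crawler with $S$ bits needs $\tilde\Omega(\sqrt{n/(dS)})$. So, up to logarithmic factors, exactly the square root of the speed-up survives in polylogarithmic memory. Given a lower bound on the triangle count, we also estimate that count in polylogarithmic memory.

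**Keywords:** Graph sampling · Random walk · Common neighbors · Space complexity

## 1 Introduction

A crawler of an online social network (OSN) sees the graph one neighbor list at a time and does not know its size. Wu, Long, Fu and Chen [1] estimate the number of edges in this setting from the identity

$$|E|=\frac{E[d_Y]}{2\,E\big[\theta(Y,Y')/(d_Yd_{Y'})\big]},\tag{1}$$

where $Y,Y'$ are independent stationary vertices, $d_Y$ is the degree of $Y$, and $\theta$ counts common neighbors. Multiplying by a triangle density then gives the number of triangles.

Two lists overlap far more often than two samples coincide, so (1) saves API calls. The price is memory. The estimator compares the sampled lists with one another, and its space bound in [1] is the number of samples times the maximum degree. We ask whether the saving comes from the neighbor lists or from the memory that holds them. To our knowledge, this has not been studied.

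Let $n=|V|$, let $\bar d$ be the average degree, and let $\tau\le n^2$ be a given upper bound on the relaxation time. Our contributions are the following.

- We estimate $|E|$ in polylogarithmic memory with $\tilde O\big(\epsilon^{-3}\tau\sqrt{n/(\bar d+\sqrt\tau)}\big)$ calls (Theorems 1 and 2). For fixed $\epsilon$ this is $\tilde O(\tau^{3/4}\sqrt n)$ on every connected graph. The best published bound we know in terms of $n$ and $\tau$ is $\tau^{5/6}\sqrt n$ steps, and it stores the walks [4].
- On $G(n,d/n)$ with $\log^2n\le d\le n/2$, a crawler with $S$ bits needs $\tilde\Omega(\sqrt{n/(dS)})$ calls (Theorem 3). Our algorithm matches this for polylogarithmic $S$, whereas (1) needs only $\tilde O(1+\sqrt n/d)$ calls.
- For fixed $\epsilon$ and $\tau=O(\bar d)$, no amount of memory improves our worst-case bound by more than logarithmic factors (Theorem 4).
- Given a lower bound on the number of triangles, we estimate that number in polylogarithmic memory as well.

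The algorithm has two parts. The first is a sampler whose collision probability is a known multiple of a common-neighbor statistic. The second multiplies the collision probability of any sampler by almost exactly four, at twice the cost. Repeating it makes collisions frequent enough to count without storing samples.

Section 2 reviews related work. Section 3 gives the model and the sampler, Section 4 the estimators, and Section 5 their cost. Section 6 gives the lower bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Related Work

**Size estimation by crawling.** Katzir et al. [2] count repeated vertices. Hardiman and Katzir [3] introduced the neighbor collisions on which (1) builds. Ben-Hamou, Oliveira and Peres [4] count intersections of lazy random walks. For constant accuracy they need $O(\tau^{3/4}\sqrt{|E|/d_{\min}})$ steps, or $O(\tau^{5/6}\sqrt n)$ steps after mixing. They prove these rates optimal for estimators that only observe such walks. Our crawler steers its walk, so those lower bounds do not apply to it.

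All these methods store their samples. Return-time estimators [7] do not, but on regular graphs they take $\Omega(n)$ expected steps. For triangles, Bera and Seshadhri [5] give a random-walk algorithm in a weaker query model, with a space bound equal to its query bound. Tětek and Thorup [6] use hash-coordinated sampling of neighbor lists when uniform vertices are available.

**Algorithms with little memory.** Finding collisions by iterating a random function goes back to Pollard [8]; we use the distinguished-point form described in [9]. Chen, Jin, Williams and Wu [10], and then Lyu and Zhu [11], replaced the random function by layers of bounded-independence hash functions. Lemma 3 uses their layering idea. They need to find a collision, whereas we need its probability within $1\pm\epsilon$. Coordinating samples by a hash is as in [13]. Vertex splitting, Metropolis walks and a square-root bound on returns come from Kosowski [12], and Appendix A proves a variant of his bound.

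**Memory lower bounds.** Diakonikolas et al. [14] and Dinur [15] prove lower bounds for detecting collisions in a stream of samples. Theorem 3 adapts Dinur's hybrid argument to a crawler, which chooses its next list and may reread old ones.

## 3 Problem, Background, and Sampling Algorithm

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m$ edges. Write $N(v)$ for the neighbors of $v$, $\bar d=2m/n$, and $\pi_v=d_v/2m$. The relaxation time is $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the simple random walk.

Vertices have distinct $w$-bit identifiers, with $w=O(\log n)$. The crawler is given $w$, one starting vertex, an accuracy $\epsilon\le1/2$, and a number $\tau$ with

$$\max(1,t_{\rm rel})\le\tau\le n^2 .$$

It may call the starting vertex or any vertex that has appeared in a response. A call on $v$ streams $N(v)$ once, in order of identifier, and ends before the next call begins. Repeated calls are charged. All stored bits count as memory, including hash functions.

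Put $b=\lceil C_0(w+\log_2(1/\epsilon))\rceil$ for a large constant $C_0$, and $J=400b^2$. The notation $\tilde O,\tilde\Omega$ hides powers of $b$. The letters $C,C',c$ denote positive absolute constants.

### 3.1 Background

We use two published tools.

**Fact 1** (Nisan [16]). *There is a generator with seed length and work space $O(b^2)$ that changes by at most $2^{-b}$ the acceptance probability of every read-once branching program of width and length $2^{O(b)}$.*

**Fact 2** (unique disjointness [17,18]; see also [15]). *Alice and Bob hold subsets of a $k$-element set. Suppose a public-coin protocol of $t\ge1$ bits accepts every disjoint pair with probability $P$, and every pair with exactly one common element with probability $P'$. Then $|P-P'|=O((t+\log k)/k)$.*

A *burn-in* is a lazy random walk of $O(\tau b)$ steps from the starting vertex. Its endpoint is within total variation distance $2^{-b}$ of $\pi$.

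### 3.2 Copies and Batches

Fix a power of two $D\le2^w$, to be chosen in Section 4.1. Define

$$k_v=\lceil d_v/D\rceil,\qquad \nu_v=Dk_v,\qquad f(v)=d_v/\nu_v\in(0,1].$$

Vertex $v$ has *copies* $(v,1),\dots,(v,k_v)$. Let $r_0$ be the largest power of two not exceeding $\sqrt\tau$, and let $r=\max(D,r_0)$.

A *batch* from $u$ is a random sequence of at most $L$ vertices, defined together with a matrix $K$.

- **List case ($D\ge r_0$).** Let $L=D$. Cut $N(u)$ into $k_u$ consecutive blocks of at most $D$ entries, and take a uniform block. Let $K(u,v)=1/\nu_u$ for $v\in N(u)$, and $0$ otherwise.
- **Walk case ($D<r_0$).** Let $L=r^2$. Let $M$ be the chain that, at $u$, proposes a uniform neighbor $v$ and accepts with probability $\min(1,f(u)/f(v))$. Take the first $L$ positions of $M$ started at $u$. Let $K=\frac1L\sum_{j=0}^{L-1}M^j$.

Each entry $v$ is then replaced by an independent uniform copy $(v,i)$. The *key* of this entry is $v$ in the list case and $(v,i)$ in the walk case.

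In both cases $\nu_uK(u,v)=\nu_vK(v,u)$, and row $u$ of $K$ has sum between $f(u)$ and $1$. A batch from a stationary vertex contains the copy $x=(v,i)$ an expected $L\,a(x)$ times, where $a(x)=\sum_u\pi_uK(u,v)/k_v$. Set

$$\psi=\sum_xa(x)^2,\qquad \phi=\sum_u\pi_u\,(K^2f)(u)\in[0,1].$$

In the list case on a $D$-regular graph, $\psi$ is the expectation in the denominator of (1). The next lemma is our replacement for (1).

**Lemma 1.** *We have $a(x)\le D/2m$ for every copy $x$, and $m=D\phi/(2\psi)$. If $D\le\bar d$, then $\phi\ge1/8$.*

*Proof.* Since $\pi_u=\nu_uf(u)/2m$, reversibility gives $a(v,i)=\frac D{2m}(Kf)(v)$. Hence

$$\psi=\frac D{4m^2}\sum_v\nu_v(Kf)(v)^2=\frac D{4m^2}\sum_u\nu_uf(u)(K^2f)(u)=\frac{D\phi}{2m}.$$

If $D\le\bar d$, then $\sum_v\nu_v\le2m+Dn\le4m$, so there are at most $4m/D$ copies. By Cauchy–Schwarz,

$$\sum_xa(x)\ge\frac1{2m}\sum_u\frac{d_u^2}{\nu_u}\ge\frac12 .$$

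A second application gives $\psi\ge D/16m$. □

### 3.3 Sampling Algorithm

Choose a set $\Lambda$ of *marked* keys, in which memberships are $b$-wise independent with probability $1/r$. Let $B=JL/r$. One sample is drawn as follows.

1. Run a burn-in, and generate a batch from its endpoint.
2. Choose $j$ uniformly from $\{1,\dots,B\}$, before the batch is read.
3. Return the $j$-th entry with a marked key. If there is none, fail.

For fixed $G$ and $\Lambda$, this routine is a read-once branching program with $O(b)$ bits of state. We take its coins from Fact 1, with a seed $\sigma$ of length $s=\Theta(b^2)$. On failure it returns $\sigma$ with a failure flag. The result is a deterministic function $A_\Lambda:\{0,1\}^s\to\{0,1\}^{s+1}$.

For any such function $A$, let $p(A)=\Pr[A(\sigma)=A(\sigma')]$, where $\sigma,\sigma'$ are independent uniform seeds. Write $\bar p=E_\Lambda\,p(A_\Lambda)$.

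**Lemma 2.** *If $\phi\ge1/16$, then*

$$\bar p=\Big(1\pm\frac\epsilon{100}\Big)\frac{rD\phi}{2J^2m},\qquad\text{and}\qquad p(A_\Lambda)\le40J\bar p\ \text{ for every }\Lambda.$$

*Proof.* See Appendix A. □

## 4 Estimators of $|E|$ and $N_\triangle$

### 4.1 Estimator of $|E|$

**Choosing $D$.** Run a burn-in, take two steps of $K$, and evaluate $f$, recording $0$ if a step falls in the missing mass of $K$. This gives a $[0,1]$-valued variable with mean $\phi\pm2^{-b}$. For each power of two $D\le2^w$, average $Cb/\epsilon^2$ such values to get $\hat\phi$. Keep the largest $D$ with $\hat\phi\ge1/10$.

**Amplifying collisions.** Let $A:\{0,1\}^s\to\{0,1\}^{s+1}$, and let $g:\{0,1\}^{s+1}\to\{0,1\}\times\{0,1\}^s$ be a $12s$-wise independent hash function. Define $A^g(\sigma)$ by setting $x=A(\sigma)$ and repeating the following.

1. If $x$ has already occurred in this loop, or is its $3s$-th value, return $x$.
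2. Compute $(\text{stop},\sigma')=g(x)$. If $\text{stop}=1$, return $x$.
3. Set $x=A(\sigma')$.

The loop visits about two values, and two loops that meet usually end at the same value. So collisions become about four times as likely. Let $A_0=A$ and $A_{i+1}=A_i^{g_{i+1}}$, with independent hash functions.

**Lemma 3.** *For every $A$ and $h\ge0$, with $p=p(A)$,*

$$4^hp\,\big(1-C2^h\sqrt p\big)\le E\,p(A_h)\le4^hp.$$

*Evaluating $A_h$ on a uniform seed takes at most $2^h$ evaluations of $A$ in expectation.*

*Proof.* See Appendix B. □

**Counting collisions.** A *level-$h$ test* draws fresh $\Lambda,g_1,\dots,g_h,\sigma,\sigma'$ and sets $A_0=A_\Lambda$. It succeeds if $A_h(\sigma)=A_h(\sigma')$.

Let $\kappa=\lceil Cb/\epsilon^2\rceil$ and $\eta=c\epsilon^2/J$, with $C$ large and $c$ small. In round $h=0,1,\dots,b$, run level-$h$ tests until $\kappa$ have succeeded or $\lceil\kappa/\eta\rceil$ have been run. At the first round that reaches $\kappa$ successes, say after $t$ tests, stop and output

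$$\hat m=\frac{rD\hat\phi}{2J^2\hat p},\qquad\text{where }\ \hat p=\frac\kappa{4^ht}.\tag{2}$$

If no $D$ or no round qualifies, the algorithm gives up.

### 4.2 Estimator of $N_\triangle$

Let $N_\triangle$ be the number of triangles. We stream the degree-ordered test of [5]. Order the vertices by degree, breaking ties by identifier, and assign each triangle to the edge joining its first two vertices. Let $t_e$ be the number of triangles assigned to $e$, and let $d_e$ be the smaller degree of its endpoints.

Suppose we are given $N_0$ and $t_0\le2^w$ with $1\le N_0\le N_\triangle$ and $t_0\ge\max_et_e$. The third vertices at $e$ have degree at least $d_e\ge t_e$, so $t_e\le\sqrt{2m}$. Thus $t_0=\min(2^w,2\sqrt{\hat m})$ is valid whenever $\hat m$ is accurate.

Put $\ell=\lceil C\tau t_0\hat m/(\epsilon^2N_0)\rceil$ and $\rho=C\hat m/(\epsilon^2\ell N_0)$. After a burn-in, take $\ell$ lazy steps. Whenever the walk crosses an edge $e$, round $\rho d_e$ randomly to an adjacent integer, preserving its mean, and run that many trials. A trial picks a uniform neighbor of the first endpoint of $e$. It succeeds if this vertex forms a triangle assigned to $e$. With $Y$ successes in total, output $\hat N=2\hat mY/(\ell\rho)$.

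### 4.3 Accuracy Analysis

**Theorem 1.** *In the model of Section 3, $\hat m=(1\pm\epsilon/10)m$ with probability at least $0.99$. Given valid $N_0$ and $t_0$, we have $\hat N=(1\pm\epsilon)N_\triangle$ with probability at least $0.9$.*

*Proof.* By Hoeffding's inequality, each $\hat\phi$ is within $\epsilon/1000$ of its $\phi$, except with probability $2^{-b}$. Assume this for all $D$. By Lemma 1, the chosen $D$ satisfies

$$D>\bar d/2,\qquad\phi\ge1/16,\qquad\hat\phi=(1\pm\epsilon/50)\phi.\tag{3}$$

Let $\bar p_h$ be the success probability of a level-$h$ test, so $\bar p_0=\bar p$. Lemmas 2 and 3 give

$$4^h\bar p\,\Big(1-C\sqrt{40J\cdot4^h\bar p}\Big)\le\bar p_h\le4^h\bar p.$$

Let $h^*$ be the least $h\ge0$ with $4^h\bar p\ge4\eta$. Since $\bar p\ge2^{-b}$, we have $h^*\le b$. For $1\le h\le h^*$ we have $4^h\bar p\le16\eta$. Hence $\bar p_h=(1\pm\epsilon/100)4^h\bar p$ for all $h\le h^*$.

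By the Chernoff bound, the number of tests needed for $\kappa$ successes is $(1\pm\epsilon/100)\kappa/\bar p_h$, except with probability $2^{-b}$. So the algorithm stops by round $h^*$, and $\hat p$ is accurate whichever round stops. Lemma 2, (2) and (3) give the first claim.

For triangles, condition on an accurate $\hat m$ and start the walk from $\pi$, at a cost of $2^{-b}$ in probability. Let $T_j=t_e$ if step $j$ crosses $e$, and $T_j=0$ if it is lazy. Then $E\,T_j=N_\triangle/2m$ and $E\,T_j^2\le t_0N_\triangle/2m$. By reversibility and the spectral gap,

$$\operatorname{Cov}(T_i,T_j)\le\Big(1-\frac1{2\tau}\Big)^{j-i-1}E\,T_1^2\qquad(i<j).$$

Given the walk, $Y$ has mean $\rho\sum_jT_j$ and variance at most that mean. Therefore $E\,Y=\ell\rho N_\triangle/2m$, and

$$\frac{\operatorname{Var}Y}{(E\,Y)^2}\le\frac{2m}{\ell\rho N_\triangle}+\frac{10\tau t_0m}{\ell N_\triangle}=O(\epsilon^2/C).$$

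Chebyshev's inequality finishes the proof. □

## 5 Implementation Details and Cost Analysis

A step of the lazy walk or of $M$ takes $O(1)$ calls, and so does a triangle trial. In the list case the key does not involve the copy index. We therefore draw that index only for the returned entry, and the whole batch costs $O(1)$ calls. In the walk case $L\le\tau$. So one evaluation of $A_\Lambda$ costs $O(\tau b)$ calls.

All random choices use $O(b)$ bits of precision, which changes the law of a sample by at most $2^{-b}$. The set $\Lambda$ and the hash functions are stored as polynomials over finite fields.

**Theorem 2.** *Both estimators use $O(b^5)$ bits of memory. In the model of Section 3, with probability at least $0.9$, computing $\hat m$ takes*

$$\tilde O\left(\frac\tau{\epsilon^3}\sqrt{\frac n{\bar d+\sqrt\tau}}\right)$$

*calls, and computing $\hat N$ takes $O\big(\tau b+(\tau t_0+\alpha)m/(\epsilon^2N_0)\big)$ further calls, where $\alpha$ is the arboricity.*

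*Proof.* Each of at most $b$ levels stores a hash function and $3s$ values, which is $O(s^2)=O(b^4)$ bits. Everything else takes $O(b^2)$ bits.

Assume (3). If $h^*\ge1$, then by Lemma 3 rounds $0,\dots,h^*$ use an expected $O(2^{h^*}\kappa/\eta)=O(\kappa/\sqrt{\eta\bar p})$ evaluations of $A_\Lambda$. If $h^*=0$, they use $O(\kappa/\bar p)$, which obeys the same bound because $\bar p\ge4\eta$.

By (3), $rD\ge\bar d\max(\bar d,\sqrt\tau)/4$. Lemma 2 then gives $1/\bar p=\tilde O(n/(\bar d+\sqrt\tau))$. Choosing $D$ costs $\tilde O(\tau/\epsilon^2)$ calls, which is dominated since $\bar d+\sqrt\tau\le2n$.

Finally, $\sum_ed_e\le2\alpha m$ [19], so the expected number of triangle trials is at most $\ell\rho\alpha$. Markov's inequality, together with stopping by round $h^*$, gives the claim. □

For fixed $\epsilon$, $N_0=\Theta(N_\triangle)$ and $t_0=\Theta(\max_et_e)$, the triangle terms are those of [5], with $\tau$ in place of the mixing time. Their remaining term, $\sqrt m$ times the mixing time, is replaced by our bound for $\hat m$.

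## 6 Lower Bounds

We report no experiments, and instead compare the algorithm with all other crawlers. A crawler *counts edges with $q$ calls* if, with probability at least $2/3$, it outputs a value in $(1\pm\frac12)m$ within $q$ calls.

### 6.1 The Value of Memory on Random Graphs

Let $\log^2n\le d\le n/2$, with $n$ large. Consider $G(n,d/n)$ and $G(4n,d/4n)$, with uniformly random distinct identifiers of $w=\lceil3\log_2n\rceil$ bits. With probability $1-o(1)$, both graphs are connected, have all degrees $(1+o(1))d$, and have $t_{\rm rel}\le2$ [20].

**Theorem 3.** *For these two distributions:*

*(a) The estimator (1), applied to all pairs of independent samples, counts edges with $O((1+\sqrt n/d)\log n)$ calls.*

*(b) A crawler that counts edges on both with $q$ calls, keeping $S\ge w$ bits between calls, satisfies*

$$q^2S=\Omega\Big(\frac n{d\log n}\Big).$$

*This holds even with free access to a random oracle and unlimited memory during each call.*

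*Proof.* See Appendix C. □

With $\tau=2$, Theorem 2 gives $\tilde O(\sqrt{n/d})$ calls on these graphs. For $d\le\sqrt n$, the picture up to logarithmic factors is as follows.

| Method | Memory | Calls |
|---|---|---|
| Repeated vertices [2] | $\sqrt n$ | $\sqrt n$ |
| Common neighbors, as in (1) | $\sqrt n$ | $\sqrt n/d$ |
| Best crawler with polylogarithmic memory | $1$ | $\sqrt{n/d}$ |

### 6.2 The Worst Case

**Theorem 4.** *Let $k$ be a sufficiently large even integer, and let $\gamma\ge1$ and $D\ge12\gamma$ be integers. There is a family of connected graphs with $n=\Theta(kD)$, $\bar d=\Theta(D)$ and $t_{\rm rel}\le\tau=\Theta(D/\gamma)$ on which counting edges takes $\Omega(\tau\sqrt{n/\bar d})$ calls, whatever the memory.*

*Proof.* See Appendix D. □

As $\gamma$ varies, $\tau$ ranges from a constant to order $\bar d$. Throughout this range the bound matches Theorem 2 for fixed $\epsilon$, up to logarithmic factors.

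## 7 Conclusion

Given a bound $\tau\le n^2$ on the relaxation time, edges can be counted in polylogarithmic memory, and so can triangles once a lower bound on their number is known. For edges and $\tau=O(\bar d)$, the memory restriction costs only logarithmic factors in the worst case. On random graphs of degree $\log^2n\le d\le\sqrt n$, it turns the factor $d$ gained by common neighbors into $\sqrt d$.

We do not claim optimality for $\tau\gg\bar d$, for the dependence on $\epsilon$, or for triangles. We also leave open the exact trade-off in Theorem 3 for intermediate $S$.

## Appendix

### A Proof of Lemma 2

We first analyze the sampler with true coins and an exactly stationary start.

**Repeated keys.** We claim that, except with probability $2^{2w-b}$, no key occurs more than $\Delta=160bL/r$ times in a batch. In the list case keys are distinct, so consider the walk case, where $D<r\le n$ and $L=r^2$.

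The conductance of an edge $uu'$ under $M$ is

$$c_{uu'}=\nu_uM(u,u')=\min\Big(\frac{\nu_u}{d_u},\frac{\nu_{u'}}{d_{u'}}\Big)\ge\max\Big(1,\frac D{d_u+d_{u'}}\Big).$$

Fix $v$, and let $y=\sum_{j\ge0}(1+1/L)^{-j-1}M^j\mathbf 1_v$. Then $((1+1/L)I-M)y=\mathbf 1_v$. Taking the $\nu$-weighted inner product with $y$ and putting $F=y/y(v)$ gives

$$\frac{\nu_v}{y(v)}=Q:=\sum_{uu'\in E}c_{uu'}(F(u)-F(u'))^2+\frac1L\sum_u\nu_uF(u)^2.$$

We show that $Q\ge D/(28r)$. Let $U=\{F>1/4\}$. If $|U|\ge r$, the second sum contributes at least $D/(16r)$. Otherwise $U\ne V$, and we take a shortest path $v=u_0,\dots,u_k$ to $\{F\le1/2\}$.

If some $u_i$ with $i<k$ has a neighbor outside $U$, that edge contributes at least $1/16\ge D/(16r)$. If not, then $\sum_{i<k}d_{u_i}\le3|U|\le3r$, because a vertex is adjacent to at most three vertices of a shortest path. Bounding the last edge's resistance by $1$, the path has resistance at most $6r/D+1\le7r/D$. Since $F$ drops by at least $1/2$ along it, Cauchy–Schwarz gives $Q\ge D/(28r)$.

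Hence $\sum_{j<L}M^j(v,v)\le e\,y(v)\le77k_vr$. After any occurrence of $(v,i)$, the expected number of further occurrences is at most $77r$. So the probability of at least $160r$ further occurrences is at most $1/2$. Apply the strong Markov property $b$ times, and take a union bound over at most $2m\le2^{2w}$ copies. This proves the claim.

**Overflow.** Let $Z$ be the number of marked entries. Fix a batch whose multiplicities are at most $\Delta$, and expand $Z^b$ over $b$-tuples of entries. Each successive entry either repeats an earlier key, in at most $b\Delta$ ways, or has a new key, in at most $L$ ways of weight $1/r$. Thus

$$E_\Lambda Z^b\le(b\Delta+L/r)^b\le(B/2)^b.$$

By Markov's inequality and the claim, $\Pr[Z>B]\le2^{2w+1-b}$.

**Collisions.** Let $\mu_\Lambda(x)$ be the probability of returning the copy $x$. Let $\mu^*_\Lambda(x)=(r/J)a(x)$ if the key of $x$ is marked, and $0$ otherwise. Each of the first $B$ marked entries is returned with probability $1/B$, and $L/B=r/J$. With Lemma 1 this gives

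$$\mu_\Lambda\le\mu_\Lambda^*\le\beta:=\frac{rD}{2Jm},\qquad E\sum_x(\mu^*_\Lambda-\mu_\Lambda)(x)\le L\Pr[Z>B]\le2^{4w+1-b},$$

$$p^*:=E\sum_x\mu^*_\Lambda(x)^2=\frac{r\psi}{J^2}=\frac{rD\phi}{2J^2m}.$$

Since $\phi\ge1/16$, we have $\beta\le16Jp^*$. Therefore $E\sum_x\mu_\Lambda(x)^2$ differs from $p^*$ by at most $32J\,2^{4w+1-b}p^*$.

The burn-in, the rounding and the generator each change every output probability by at most $2^{-b}$. Failures add at most $2^{-s}$ to the collision probability. So for every $\Lambda$,

$$\Big|p(A_\Lambda)-\sum_x\mu_\Lambda(x)^2\Big|\le7\cdot2^{-b}.$$

As $p^*\ge2^{-2w}/(32J^2)$, all these errors total at most $\epsilon p^*/100$ when $C_0$ is large. Finally, $p(A_\Lambda)\le\beta+7\cdot2^{-b}\le40J\bar p$. □

### B Proof of Lemma 3

**One level.** Let $p'=p(A^g)$. We show that

$$4p-Cp^{3/2}\le E\,p'\le4p,\qquad E\,p'^2\le16p^2+Cp^{5/2}.\tag{4}$$

Run four loops on independent seeds, with outputs $o_1,\dots,o_4$. Then

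$$E\,p'=\Pr[o_1=o_2],\qquad E\,p'^2=\Pr[o_1=o_2,\ o_3=o_4].$$

The loops evaluate $g$ at most $12s$ times, so we may take $g$ fully random. A loop reaches its cap with probability at most $2^{1-3s}\le2p^3$, because $p\ge2^{-s}$. We therefore remove the cap, at an additive cost of $O(p^3)$.

Let $\mu$ be the output law of $A$. Note that $p^2\le\sum_x\mu(x)^3\le p^{3/2}$. Draw four independent lists $\mathcal L_1,\dots,\mathcal L_4$ of independent samples from $\mu$, with lengths $I_j$ satisfying $\Pr[I_j=i]=2^{-i}$ for $i\ge1$.

Run the loops in order, revealing $g$ on demand. We can couple so that loop $j$ follows $\mathcal L_j$, with the stop bit on its last entry, until it reaches a value visited before. If it has repeated itself, it stops. If the value was visited by an earlier loop, it stays among the values visited by earlier loops.

*First moment.* If $o_1=o_2$, with or without the cap, then $\mathcal L_1$ meets $\mathcal L_2$. This has probability at most $E[I_1I_2]\,p=4p$.

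Conversely, suppose the two lists contain exactly one pair of equal entries, and that this pair has one entry in each list. Then $o_1=o_2$. Two specified distinct pairs are both equal with probability at most $p^{3/2}$. Hence

$$\Pr[o_1=o_2]\ge4p-E\big[I_1I_2(I_1+I_2)^2\big]\,p^{3/2}.$$

*Second moment.* Suppose $o_1=o_2$ and $o_3=o_4$. Then $\mathcal L_1$ meets $\mathcal L_2$. The probability that this happens and $\mathcal L_3$ also meets $\mathcal L_4$ is at most $16p^2$.

Now suppose $\mathcal L_3$ and $\mathcal L_4$ are disjoint. Let $W\subseteq\mathcal L_1\cup\mathcal L_2$ be the set visited by the first two loops. The first value of loop 4 that was visited by an earlier loop lies in $\mathcal L_4$. It is not in $\mathcal L_3$, so it lies in $W$. Thus $o_3=o_4\in W$, and loop 3 enters $W$ too.

So both $\mathcal L_3$ and $\mathcal L_4$ meet $\mathcal L_1\cup\mathcal L_2$, at different values. Together with the meeting of $\mathcal L_1$ and $\mathcal L_2$, this forces equalities on three disjoint pairs of positions, or on a disjoint triple and pair. Each such pattern has probability at most $p^{5/2}$. There are at most $(I_1+\dots+I_4)^6$ patterns, which has bounded expectation. This proves (4).

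**Iteration.** Write $p_i=p(A_i)$. The upper bound of the lemma follows directly from (4). For the lower bound, define

$$Z_i=4^{-i}p_i\cdot\mathbf 1\big[p_j\le2^{j-h}\text{ for all }j<i\big].$$

By (4), $E\,Z_{i+1}^2\le(1+C2^{(i-h)/2})\,E\,Z_i^2$. The product of these factors over $i<h$ is bounded, so $E\,Z_i^2=O(p^2)$ and $E\,Z_i^{3/2}=O(p^{3/2})$ for all $i\le h$.

Next use (4) with $\mathbf 1[p_i>2^{i-h}]\le2^{(h-i)/2}\sqrt{p_i}$ and $Z_i\sqrt{p_i}=2^iZ_i^{3/2}$. This gives

$$E\,Z_i-E\,Z_{i+1}\le\big(C+2^{(h-i)/2}\big)2^i\,E\,Z_i^{3/2}=O\big(2^{(h+i)/2}p^{3/2}\big).$$

Summing over $i<h$ yields $4^{-h}E\,p_h\ge E\,Z_h\ge p-C'2^hp^{3/2}$.

**Cost.** Fix $A_i$. The loop for $A_{i+1}$ makes a $j$-th evaluation of $A_i$ with probability at most $2^{1-j}$. Given that it does, the seed is uniform, since it is the hash of a new value. So each level at most doubles the expected cost. □

### C Proof of Theorem 3

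**Part (a).** We treat $G(n,d/n)$; the other case is the same. Let $\Psi=\theta(Y,Y')/(d_Yd_{Y'})$. When all degrees are $(1+o(1))d$,

$$E[\Psi\mid Y]=\frac1{2m\,d_Y}\sum_{v\in N(Y)}d_v=\frac{1+o(1)}n.$$

Over the random graph, $\sum_{u,v}\theta(u,v)^2$ has expectation $O(nd^2+d^4)$. So with probability $0.99$ the graph satisfies $E\,\Psi^2=O((1+n/d^2)/n^2)$.

The average of $\Psi$ over all pairs of $k$ samples then has relative variance $O(1/k+n/(d^2k^2))$. Thus $k=O(1+\sqrt n/d)$ samples suffice, and each costs one burn-in.

**Part (b).** We first derive a consequence of Fact 2.

*Claim.* Let $k_1+k_2\le|\Omega|/2$. Alice and Bob hold uniformly random subsets of $\Omega$ of sizes $k_1$ and $k_2$, which are either independent or conditioned to be disjoint. A public-coin protocol of $t\ge\log|\Omega|$ bits distinguishes these cases with advantage $O(t(k_1+k_2)/|\Omega|)$.

To prove it, let $k=\min(k_1,k_2)\ge1$, and let $P_i$ be the acceptance probability given intersection size $i$. For $i<k/2$, take a unique-disjointness instance on $\lceil k/2\rceil$ elements. Add $i$ common elements, pad with private elements to sizes $k_1,k_2$, and apply a public random injection into $\Omega$. The resulting pair is uniform with intersection size $i$ or $i+1$.

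Fact 2 gives $|P_{i+1}-P_i|=O(t/k)$. Hence $|P_i-P_0|=O(ti/k)$ for every $i$, the bound being trivial for $i>k/2$. Independent sets have expected intersection $k_1k_2/|\Omega|$, which proves the claim.

*Exposing the graph.* Let $n'\in\{n,4n\}$, and let $\Omega$ be the $n'-1$ vertices other than the start $v_1$. We may assume $q\le n$ and, after at most doubling it, that $q$ is a power of two.

Let $W_1,\dots,W_q$ be independent subsets of $\Omega$, each containing each element with probability $d/n'$. Give the $i$-th distinct called vertex $v_i$ the neighbors

$$\big(W_i\setminus\{v_1,\dots,v_i\}\big)\cup\{v_j:j<i,\ v_i\in W_j\}.$$

This exposes $G(n',d/n')$ with exactly the right law.

We run the same experiment for arbitrary sets $W_i$, and *abort* if a called vertex lies in two of them. Until an abort, each $v_i$ with $i>1$ lies in a unique $W_j$, where $j<i$, and its list is $W_i\cup\{v_j\}$. Disjoint sets never cause an abort.

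*Simulation.* Divide the sets between Alice and Bob in any way, and make the identifiers and the crawler's randomness public. The owner of $W_i$ runs each call on $v_i$, and then announces the crawler's memory and the next vertex. If that vertex is new, each player announces the index of their set containing it, or that there are none or several. Both keep the table of called vertices. This simulates the experiment, including aborts and repeated calls, with $t=O(qS)$ bits.

*Hybrids.* Condition on the sizes $z_i=|W_i|$, and let $z=\sum_iz_i$. Suppose $z\le(n-1)/2$. For $0\le l\le\log_2q$, define a law $H_l$ by cutting the indices into $2^l$ equal consecutive groups. Within a group the sets are uniformly random and disjoint, and different groups are independent. Then $H_{\log_2q}$ is the true conditional law, and under $H_0$ all sets are disjoint.

Pass from $H_l$ to $H_{l+1}$ by splitting one group at a time. Give Alice the union of the left half and Bob the union of the right half, of sizes $k_1$ and $k_2$. Each divides their union at random into sets of the required sizes, and all other groups come from public coins. By the Claim, the split changes the probability of any outcome by $O(t(k_1+k_2)/n)$. The numbers $k_1+k_2$ sum to $z$ at each level, so the total change is $O(tz\log n/n)$.

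Under $H_0$ there is no abort, and the crawler sees a tree with uniformly random distinct identifiers. The law of its output therefore depends on $(z_i)$ but not on $n'$.

*Conclusion.* For either $n'$, each $z_i$ is within total variation distance $2d/n$ of a Poisson variable of mean $d$ [21]. So the two size vectors can be coupled to agree except with probability $O(qd/n)$. Also $E\,z\le qd$, so $z>(n-1)/2$ has probability $O(qd/n)$.

Apply the hybrid bound both to aborting and to outputting a value below $7nd/8$. The crawler distinguishes the two graphs with advantage $O(q^2Sd\log n/n)$. Their edge counts are $(1+o(1))nd/2$ and $(1+o(1))2nd$, so counting edges requires advantage $1/3-o(1)$. □

### D Proof of Theorem 4

As in [4], we replace the vertices and edges of a random cubic graph by gadgets. Let $H$ be a cubic multigraph from the configuration model on $k$ or $4k$ nodes.

Replace each node $a$ by a clique $Q_a$ of size $D$. In it choose three disjoint random *gates* of size $\gamma$, one for each half-edge. Replace each edge $e$ by an independent set $I_e$ of size $D$, joined completely to the two gates of $e$. Use uniformly random distinct identifiers of the same length in both cases, and start at a non-gate clique vertex.

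The graphs are simple, with $n=\Theta(kD)$ and $\bar d=\Theta(D)$. Their edge counts differ by a factor of four.

**Relaxation time.** With probability $1-o(1)$, $H$ is an expander [22]. For $F:V\to\mathbb R$, let $\mathcal E=\sum_{uv\in E}(F(u)-F(v))^2$. Let $\mathcal E_a$ and $\mathcal E_e$ be the parts from edges inside $Q_a$ and edges meeting $I_e$. If $F_a$ is the mean of $F$ on $Q_a$, then

$$D\sum_{u\in Q_a}(F(u)-F_a)^2=\mathcal E_a,\qquad\gamma\sum_{v\in I_e}(F(v)-F_a)^2\le2\mathcal E_e+2\mathcal E_a\quad(a\in e).\tag{5}$$

The second inequality follows by comparing $F(v)$ with $F_a$ through each gate vertex.

Applying it at both ends of $e=aa'$ gives $\gamma D(F_a-F_{a'})^2=O(\mathcal E_e+\mathcal E_a+\mathcal E_{a'})$. By expansion, $\sum_a(F_a-\bar F)^2=O(\mathcal E/(\gamma D))$, where $\bar F$ is the mean of the $F_a$. Clique vertices have degree at most $2D$, and vertices of $I_e$ have degree $2\gamma$. With (5), this yields

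$$\sum_vd_v(F(v)-\bar F)^2=O\big((D/\gamma)\,\mathcal E\big).$$

So $t_{\rm rel}\le\tau:=CD/\gamma$.

**Indistinguishability.** Reveal the vertex set of the starting clique for free. An *opening* is a call on a vertex of an unrevealed gate. At an opening, reveal that gate, its set $I_e$, the gate at the other end, and the vertex set of the clique there. Until an opening leads to an already revealed clique, the crawler's view has the same law as when $H$ is the infinite cubic tree.

Consider that tree. The unrevealed gates of a clique are placed uniformly among its vertices that are neither called nor in revealed gates. While the clique has received fewer than $D/2$ calls, there are at least $D/4$ such vertices. So a call there is an opening with probability at most $12\gamma/D$. At most $2q/D$ cliques receive $D/2$ calls, and each has three gates. The expected number of openings in $q$ calls is therefore at most $18q\gamma/D$.

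In the configuration model, the first $j$ openings close a cycle with probability $O(j^2/k)$. Let $q\le c(D/\gamma)\sqrt k$ with $c$ small. By Markov's inequality, each of the two views can be coupled with the tree view with probability at least $0.95$. The crawler's advantage is then at most $0.1$, so it cannot count edges on both families. Finally, $(D/\gamma)\sqrt k=\Theta(\tau\sqrt{n/\bar d})$. □
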